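# Learning Universal Computation from Noisy Examples with Kernel Machines and RBF Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent networks of fixed size can simulate Turing machines by storing the tape in the digits of a real number. The classical construction depends on exact algebraic identities, which a model fitted to noisy data will not reproduce. We ask: can a map that is only approximately correct still run a Turing machine on inputs of every length? We show that it can, provided that it has an exact finite symmetry. For every Turing machine we construct a smooth map of a cube and a finite group of signed permutations with the following property. Every equivariant map within a fixed $C^3$ distance of this map simulates the machine, with unbounded memory and quadratic slowdown. Without a symmetry constraint, no such statement holds for a universal machine. We draw two consequences. First, finite recurrent networks of radial basis function (RBF) units are Turing universal, which answers a question recorded by Šíma and Orponen (2003). Second, kernel ridge regression with data augmentation, trained on $m$ noisy random transitions, returns a universal computer with probability at least $1-2e^{-cm}$.

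## 1 Introduction

Many neural architectures are known to be Turing complete. For a recurrent model of fixed size with a bounded state, such results rest on parameters set by hand. The model must keep arbitrarily many bits in finitely many real numbers, and reading those bits magnifies every error made in writing them. A learning algorithm delivers a map with a small but nonzero error. One therefore expects a learned model to fail beyond some input length.

The same difficulty arises for smooth units, which approximate the affine operations on a stack but do not compute them exactly. RBF units are a basic example. Recurrent RBF networks are known to implement finite automata (Šorel and Šíma, 2000), and the survey of Šíma and Orponen (2003) lists their Turing universality as an open problem.

We address both issues with one observation. A model class can rarely reproduce a prescribed function exactly, but it can easily reproduce a finite symmetry exactly, through weight sharing or data augmentation. We design a computer in which everything that has to be exact is forced by symmetry.

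**Contributions.** Our results come in two parts.

1. **Universality on an open set.** Every equivariant map in a fixed neighborhood of an explicit map simulates a given Turing machine on all inputs (Theorem 5.1). The encoding and the time bound are the same throughout the neighborhood. The symmetry constraint cannot be dropped (Proposition 5.2).

2. **RBF networks and exact learning.** Finite recurrent RBF networks with rational parameters are Turing universal for every nonconstant smooth radial function (Theorem 6.1). Kernel regression learns a universal machine from a finite noisy sample (Theorem 6.2), and so does gradient descent on the output layer of a finite network (Corollary 6.3). The learned map is simply iterated, with no rounding and no external memory.

## 2 Literature review

Siegelmann and Sontag (1995) proved that networks of saturated linear units are Turing complete, and we use their encoding of a stack. Kilian and Siegelmann (1996) treated sigmoidal units with an exponential slowdown. Bournez, Cohen and Wurm (2026) obtained universality for iterated ReLU networks of width four. These are existence results for particular weights. For RBF networks, the strongest earlier result we know is the simulation of finite automata by Šorel and Šíma (2000).

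A second line of work shows that universality in a bounded state space is fragile. It is destroyed by noise injected at every step (Maass and Orponen, 1998), and tolerance to arbitrary small disturbances makes reachability decidable (Asarin and Bouajjani, 2001). Cotler and Rezchikov (2024) prove, in their model of simulation, that structurally stable diffeomorphisms are not robustly universal. Robust simulation is possible on an unbounded domain (Graça, Campagnolo and Buescu, 2008), but it needs an error bound that holds uniformly over that domain. For transformers, Qiao et al. (2026) give conditions under which a randomly trained model is Turing complete with probability zero.

Other positive results place the memory outside the model, in a chain of thought (Malach, 2023) or on a tape (Zubić et al., 2026). He and Wu (2026) study which rules finitely many examples determine when the learner reads invariants of a spatial memory. Section 6 uses the scheme of fitting one step of a computation with a kernel predictor and then iterating it. This scheme appears in Back de Luca, Giapitzakis and Fountoulakis (2025), with noiseless labels, rounding between steps, and a dimension that grows with the memory.

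Our construction borrows three general ideas. Symmetry creates invariant subspaces that survive perturbation, as in robust heteroclinic cycles (Guckenheimer and Holmes, 1988). Schur's lemma protects stored information, as in noiseless quantum subsystems (Knill, Laflamme and Viola, 2000). Two registers can be updated alternately under a clock (Branicky, 1995).

## 3 Notation and preliminaries

We write $|\cdot|$ for the Euclidean norm and $B_k$ for the group of $k\times k$ signed permutation matrices. The state space is $\Omega=[-3,3]^d$. The norm $\|F\|_{C^3}$ is the largest absolute value on $\Omega$ of a partial derivative of order at most three of a component of $F$.

For a subgroup $G\subseteq B_d$, a map $F$ is *equivariant* if $F(gz)=gF(z)$ for all $g\in G$. The *symmetrization* $|G|^{-1}\sum_g g^{-1}F(gz)$ of any map is equivariant. Symmetrizing does not increase the $C^3$ distance to an equivariant map.

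**Machines.** We use deterministic machines with two binary stacks, one accepting state and one rejecting state. The input starts on the first stack. In each step the machine sees its state and the pair $\tau\in\{\varnothing,0,1\}^2$ of top symbols. It then changes state and pushes, pops or leaves alone each stack. It never pops an empty stack. Such a machine simulates $T$ steps of a one-tape Turing machine on an input of length $n$ in $O(n+T)$ steps, so there is no loss of generality.

**Definition 3.1.** Fix an encoding $\mathrm{enc}:\{0,1\}^*\to\Omega$, a constant $C$, and two coordinates called acc and rej. A map $F:\Omega\to\Omega$ *simulates* a machine $M$ if, for every input $w$ of length $n$, the orbit $z_t=F^t(\mathrm{enc}(w))$ satisfies the following.

- If $M$ accepts $w$ in $T$ steps, then $z_{t,\mathrm{acc}}\ge 2/3$ for all $t\ge C(n+T+1)^2$.
- If $M$ does not accept $w$, then $z_{t,\mathrm{acc}}\le 1/3$ for all $t$.
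- The same two conditions hold for rejection and the coordinate rej.

## 4 Machine execution via protected registers

This section defines a group $G$ and a reference map $P$ for a given machine $M$. The stacks are stored in the *direction* of a very short vector $x$. A second vector $y$ serves as workspace. The length of $x$ will be affected by errors, but its direction will be protected.

### 4.1 Registers and links

**Stack representation.** A binary string $w$, read from the top, has the code $\langle w\rangle=\sum_i(2w_i+1)4^{-i}$. According to its top symbol, the code lies in
$$I_\varnothing=\{0\},\qquad I_0=[\tfrac14,\tfrac12],\qquad I_1=[\tfrac34,1].$$
Pushing $b$ maps a code $a$ to $(a+2b+1)/4$, and popping $b$ is the inverse map. We represent two stacks with codes $a_1,a_2$ by
$$v=(r,\ 1,\ 2+a_1,\ 4+a_2),$$
where the small number $r>0$ sets the working precision.

There are five operations on each stack, and so 25 joint operations. Each of them, combined with $r\mapsto r/4$, is an invertible linear map $v\mapsto A_jv$, for $1\le j\le25$. The entries of $A_j$ are multiples of $1/4$ of absolute value at most 15.

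**Link matrices.** Let $N=1920$. Let $\mathcal E$ be the set of $N\times4$ matrices with entries in $\{0,\pm480^{-1/2}\}$ that have one nonzero entry in each row and 480 in each column. Every $E\in\mathcal E$ satisfies $E^\top E=I$.

Index the rows by triples $(i,l,k)$ with $1\le i,l\le 4$ and $1\le k\le120$. In row $(i,l,k)$, let $E_0$ have a positive entry in column $l$. For $j\ge 1$, let $E_j$ have its nonzero entry in column $i$, with signs whose sum over $k$ is the even integer $8(A_j)_{il}$. Then
$$E_j^\top E_0=A_j/60. \tag{1}$$

**Reading the top symbols.** For each pair $\tau$ of top symbols, put
$$Q_\tau=[0,\tfrac12]\times\{1\}\times(2+I_{\tau_1})\times(4+I_{\tau_2}),\qquad U_\tau=\{gE_0v/|v|:\ v\in Q_\tau,\ g\in B_N\}.$$
The sorted absolute values of the entries of $gE_0v/|v|$ determine $v$. Hence the nine compact sets $U_\tau$ are disjoint. Fix $\theta\in(0,1)$ such that their closed $\theta$-neighborhoods are disjoint. Choose smooth functions $\chi_\tau$ from the unit sphere to $[0,1]$ that equal 1 on the neighborhood of $U_\tau$ and 0 on the other eight. By averaging, we take them to be $B_N$-invariant.

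### 4.2 The state, the group and the map

The state $z=(e,q,h,c,x,y)$ consists of:

- two *registers* $x\in\mathbb R^4$ and $y\in\mathbb R^N$;
- *link coordinates* $c^j_E$, for $0\le j\le25$ and $E\in\mathcal E$;
- two *clocks* $h_0,h_1$;
- one *control coordinate* $q_s$ for each phase $s$ of Section 4.3;
- a spare coordinate $e$, used only for RBF networks.

The group $G$ is generated by two kinds of maps. A pair $(g,g')\in B_4\times B_N$ sends $(x,y)$ to $(gx,g'y)$ and moves each coordinate $c^j_E$ to position $c^j_{g'Eg^{-1}}$. In addition, the sign of any single clock or link coordinate may be flipped. The coordinates $q$ and $e$ are fixed by $G$.

Let $\sigma$ be smooth, odd and nondecreasing, with $\sigma(u)=u$ on $[-1,1]$ and $|\sigma(u)|\le\min(|u|,2)$. It is applied coordinatewise. Let $\psi:\mathbb R\to[0,1]$ be smooth, with $\psi^{-1}(0)=(-\infty,1/3]$ and $\psi^{-1}(1)=[2/3,\infty)$.

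The phases form a directed graph. Each edge $s\to s'$ carries a smooth $G$-invariant *guard* $\gamma_{ss'}(h,y)\in[0,1]$. Each phase $s$ assigns a *rate* $\rho_u(s)$ to every register, clock and link coordinate $u$. Put $p_s=\psi(q_s)$ and $\rho_u=\sum_sp_s\rho_u(s)$. The map $P$ is given by $P_e=0$ and
$$
\begin{aligned}
P_{q_s}&=\sigma\Big(p_s\prod_{s\to s'}(1-p_{s'})+\sum_{s''\to s}p_{s''}\gamma_{s''s}\Big),\\
P_u&=\sigma(2^{\rho_u}u)\qquad\text{for each clock or link coordinate }u,\\
P_x&=\sigma\Big(2^{\rho_x}\Big[x+\tfrac1{20}\sum_{j,E}(c^j_E)^2(E^\top y-x)\Big]\Big),\\
P_y&=\sigma\Big(2^{\rho_y}\Big[y+\tfrac1{20}\sum_{j,E}(c^j_E)^2(Ex-y)\Big]\Big).
\end{aligned}\tag{2}
$$
The rate of $c^j_E$ will not depend on $E$, so $P$ is equivariant. It is smooth and takes values in $[-2,2]^d$.

### 4.3 The phases of one machine step

For each machine state $\omega$ there is a phase READ$_\omega$. If $\omega$ is halting, this phase has no outgoing edge, and its control coordinate is acc or rej.

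Otherwise READ$_\omega$ has an edge to a phase MEASURE$_{\omega,\tau}$ for each $\tau$. Suppose that on seeing $(\omega,\tau)$ the machine performs operation $j$ and enters state $\omega'$. From MEASURE$_{\omega,\tau}$, a path of new phases leads to READ$_{\omega'}$ through 28 *transfers*:
$$\text{LOAD}(1),\dots,\text{LOAD}(25),\ \text{LOAD}(0),\ \text{STORE}(j),\ \text{LOAD}(0).$$
LOAD$(i)$ consists of the three phases CLEAR$(y)$, ON$(i)$, OFF$(i)$. STORE$(i)$ consists of CLEAR$(x)$, ON$(i)$, OFF$(i)$.

We call these 84 phases *ticks*. In the $k$-th tick, the clock $h_{k\bmod2}$ has rate $1$, the other clock has rate $-1$, and the outgoing guard is $\psi(h_{k\bmod 2}^2)$. The remaining rates and guards are as follows.

| Phase | $\rho_x$ | $\rho_y$ | $(\rho_{h_0},\rho_{h_1})$ | Outgoing guard |
|---|---|---|---|---|
| READ | $1/2$ | $1$ | $(1,1)$ | $\psi(2^{20}\lvert y\rvert^2)\,\chi_\tau(y/\lvert y\rvert)$ on edge $\tau$ |
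| MEASURE | $-3$ | $1$ | $(1,-1)$ | $\prod_i\psi(y_i^2)$ |
| CLEAR$(x)$ | $-10$ | $0$ | tick | tick |
| CLEAR$(y)$ | $0$ | $-10$ | tick | tick |
| ON, OFF | $0$ | $0$ | tick | tick |

The coordinates $c^i_E$ have rate $8000$ in ON$(i)$ and rate $-20$ in every other phase. The first 25 transfers serve only to keep unused links from becoming too small.

**Input encoding.** Fix a large constant $n_0$. For $w$ of length $n$, let $S=2(n+n_0)$ and $v=(2^{-S},1,2+\langle w\rangle,4)$. The state $\mathrm{enc}(w)$ has
$$x=2^{-6S}v,\qquad y=\sqrt{480}\,E_0x,\qquad h_0=h_1=1,\qquad c^j_{E_j}=2^{-20S}\quad(0\le j\le 25).$$
The control coordinate of the initial READ phase is 1, and all other coordinates are 0. These are dyadic rationals that can be written down in linear time.

## 5 Universality Part I: robustness to equivariant errors

**Theorem 5.1 (Robust simulation).** For every machine $M$ there are constants $n_0$, $C$ and $\varepsilon\in(0,1/6)$ such that the following holds with $G$, $P$ and $\mathrm{enc}$ as in Section 4. Every equivariant $C^3$ map $F$ with $\|F-P\|_{C^3}\le\varepsilon$ maps $\Omega$ into itself and simulates $M$. This remains true for any initial value $e\in[-3,3]$.

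The error $F-P$ may couple all coordinates in an arbitrary nonlinear way. Its allowed size does not depend on the input length or on the running time.

*Proof outline.* Sign symmetry makes the errors in clocks and links multiplicative. These variables can therefore become exponentially small and return.

When all links are small, $B_4$ acts on $x$ alone, and it acts irreducibly. To first order, $F$ can only multiply $x$ by a scalar, whatever the other coordinates are doing. We may thus amplify the copy held in $y$ and read it without disturbing the direction of $x$.

When one link $E$ is large, the remaining symmetry forces the first-order couplings to be scalar multiples of $E$ and $E^\top$. The scalars are unknown, but only directions matter. By (1), a load followed by a store applies $A_j$.

It remains to control lengths and durations, whose errors could compound. The phase MEASURE lasts about $S=\log_2(1/r)$ steps, so it resets the clocks from protected data. The phases READ and MEASURE also replace $D=\log_2(1/|x|)$ by about $D/2+3S$, which is a contraction.

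One machine step then takes $O(S)$ iterations and has error at most $r^2$. Since $r$ decreases geometrically, these errors remain small even after later pops magnify them. Appendices A and B give the complete proof. ∎

For a universal machine, Theorem 5.1 has no counterpart for unconstrained perturbations.

**Proposition 5.2.** Let $P$ be any smooth map on a neighborhood of $\Omega$ that sends $\Omega$ into its interior. Suppose that every map in a $C^3$ neighborhood of $P$ simulates $M$ with one common encoding. Then the encodings of accepted inputs and of rejected inputs are at positive distance. If the encoding is computable, $M$ is not universal.

*Proof.* Let $w$ be accepted and $w'$ rejected, and put $\Delta=\mathrm{enc}(w')-\mathrm{enc}(w)$. If $|\Delta|$ is below a small constant, then $F(z)=P(z+\Delta)-\Delta$ lies in the neighborhood, and $F^t(\mathrm{enc}(w))=P^t(\mathrm{enc}(w'))-\Delta$. The coordinate rej of this orbit eventually exceeds $1/3$, which is a contradiction.

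It follows that a finite table, indexed by a fixed number of digits of the encoding, separates accepted from rejected inputs. For a universal machine, these two sets are recursively inseparable. ∎

## 6 Universality Part II: RBF networks and learning guarantees

By Theorem 5.1, it suffices to approximate $P$ to a fixed accuracy while keeping its symmetry. We do this first by construction and then by training.

### 6.1 Recurrent RBF networks

Fix a radial function $\varphi:[0,\infty)\to\mathbb R$. A *recurrent RBF network* has finitely many units. Unit $i$ has a set $J_i$ of input units, a center $\mu_i\in\mathbb R^{J_i}$ and an inverse squared width $\alpha_i>0$. The outputs are updated simultaneously by
$$o_i\leftarrow\varphi\big(\alpha_i\,|o_{J_i}-\mu_i|^2\big).$$
There are no linear units and no connection weights. Gaussian units have $\varphi(t)=e^{-t}$.

**Theorem 6.1 (RBF networks are Turing universal).** Suppose that $\varphi$ is smooth near some $t_0>0$ with $\varphi'(t_0)\neq0$. For every machine $M$ there is a finite recurrent RBF network with rational parameters that simulates $M$ in the following sense. Its initial state is rational and computable from the input in linear time. Two designated units, inspected every $L$ steps for a constant $L$, pass a fixed threshold if and only if $M$ accepts or rejects, respectively. If $M$ halts in $T$ steps, this happens within $O((n+T+1)^2)$ steps.

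*Proof outline.* On small signals, one unit approximates an affine function or a square, so a layered network approximates any polynomial. We run one copy of such a network for each element of $G$ and combine the copies in one layer. The curvature of that layer contributes a single $G$-invariant number, which the spare coordinate $e$ absorbs. Appendix C gives the details. ∎

Taking $M$ universal gives one finite Gaussian RBF network for which it is undecidable whether a given initial state leads to acceptance.

### 6.2 Learning from noisy transitions

**Assumption 1.** $K$ is a positive semidefinite kernel of class $C^6$ on $\mathbb R^d\times\mathbb R^d$, with $K(gz,gz')=K(z,z')$ for all $g\in G$. Its reproducing kernel Hilbert space $\mathcal H$ on $\Omega$ is dense in $C^3(\Omega)$.

The assumption holds for Gaussian kernels of any bandwidth, Matérn kernels of smoothness greater than 3, and the neural tangent kernel of a two-layer tanh network with biases (Appendix D).

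By density and symmetrization, there is an equivariant $f^*\in\mathcal H^d$ with $\|f^*-P\|_{C^3}\le\varepsilon/2$. Fix any such target. For Matérn kernels one can take $P$ itself.

The learner receives i.i.d. pairs $(Z_1,Y_1),\dots,(Z_m,Y_m)$. We assume only that the law of $Z$ has support $\Omega$, that $Y$ is bounded, and that $\mathbb E[Y\mid Z]=f^*(Z)$. The noise need not be small or symmetric. The learner runs kernel ridge regression on the augmented sample:
$$\hat f=\arg\min_{f\in\mathcal H^d}\ \frac1{m|G|}\sum_{i=1}^m\sum_{g\in G}|f(gZ_i)-gY_i|^2+\lambda\|f\|^2_{\mathcal H^d}. \tag{3}$$

**Theorem 6.2 (Exact learning on all input lengths).** Under Assumption 1, for every sufficiently small $\lambda>0$ there is $c>0$ such that, with probability at least $1-2e^{-cm}$, the map $\hat f$ simulates $M$.

The event in the theorem covers all inputs and all running times at once. For a universal $M$, a sample of size $O(\log(2/\delta))$ therefore gives, with probability $1-\delta$, a predictor that runs every program correctly.

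The conclusion also holds for a finite network. Draw $(w_i,b_i)$ from the standard Gaussian on $\mathbb R^{d+1}$ for $i\le W$, and set
$$f_V(z)=(W|G|)^{-1/2}\sum_{i\le W}\sum_{g\in G}V_{i,g}\tanh\big((gw_i)\cdot z+b_i\big),\qquad V_{i,g}\in\mathbb R^d.$$

**Corollary 6.3.** Take $K(z,z')=\mathbb E[\tanh(w\cdot z+b)\tanh(w\cdot z'+b)]$, with data and $\lambda$ as in Theorem 6.2. Train $V$ from zero by gradient descent with step size $1/(2+2\lambda)$, using the loss in (3) and the penalty $\lambda|V|^2$. For every $\delta>0$ there are $m$, $W$ and a finite number of steps such that the trained network simulates $M$ with probability at least $1-\delta$.

Both results are proved in Appendix D.

## 7 Limitations and future work

We have shown that an exact finite symmetry turns Turing universality into an open property, which approximation and statistical estimation can then reach.

The construction is not practical. The dimension, the order of $G$, $1/\varepsilon$ and the constant in the sample size are enormous, although none depends on the input. The learner must know $G$, and it observes transitions of a designed target rather than input–output pairs of the machine. The tolerated errors are errors in the model: noise of a fixed size at run time would destroy the memory. Since $F$ is Lipschitz, $O(t)$ bits of working precision suffice for $t$ iterations.

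The proof uses three derivatives, so it does not cover ReLU networks or RBF units with the maximum norm. It would be interesting to weaken this requirement, to find the smallest group that permits robust universality, and to decide whether the quadratic slowdown is necessary.

# Appendix

## A Consequences of symmetry

In Appendices A and B, $F$ is equivariant and $\|F-P\|_{C^3}\le\varepsilon<1/6$. Since $P$ takes values in $[-2,2]^d$, the map $F$ sends $\Omega$ into itself. The error $F-P$ is also equivariant. Constants in $O(\cdot)$ depend only on $M$. In particular, all rates are $O(1)$ on $\Omega$.

**Lemma A.1 (Clocks and links).** For each clock or link coordinate $u$,
$$F_u(z)=\sigma(2^{\rho_u}u)\,(1+O(\varepsilon)).$$

*Proof.* The function $(F-P)_u$ is odd in $u$, so its absolute value is at most $\varepsilon|u|$. On $\Omega$ we have $|u|=O(|\sigma(2^{\rho_u}u)|)$. ∎

Thus zero link coordinates stay zero. From now on the only nonzero ones are $c_j:=c^j_{E_j}$, which we call the *links*.

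**Lemma A.2 (Isolated registers).** Suppose that $|c_j|\le\delta$ for all $j$, and let $\xi$ be either register.

(a) Each coordinate satisfies $F_{\xi_i}(z)=\sigma(2^{\rho_\xi}\xi_i)(1+O(\varepsilon))+O(\delta)$.

(b) If $2^{\rho_\xi}|\xi|\le1$, then $F_\xi(z)=\lambda\xi+O(\varepsilon|\xi|^2+\delta)$ for a scalar $\lambda=2^{\rho_\xi}(1+O(\varepsilon))$.

No smallness of the other register is required.

*Proof.* Setting $c=0$ changes $F$ by $O(\delta)$. On the subspace $c=0$ we have $P_\xi=\sigma(2^{\rho_\xi}\xi)$, and every signed permutation of $\xi$ alone is a symmetry. Part (a) follows as in Lemma A.1.

For (b), hold the other coordinates fixed. The map $\xi\mapsto(F-P)_\xi$ vanishes at zero, and its derivative there commutes with all signed permutations. Such a matrix is a scalar, here of size $O(\varepsilon)$. Taylor's theorem gives the claim. ∎

**Lemma A.3 (One active link).** Suppose that $|c_i|\le\delta$ for all $i\ne j$. Write $E=E_j$, $\kappa=c_j^2/20\le 9/20$ and $y^\perp=y-EE^\top y$. Then
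$$(F_x,F_y)(z)=\mathcal L(x,y)+O(|x|^2+|y|^2+\delta),$$
where the linear map $\mathcal L$ has the form $(\Gamma\otimes I_4)\oplus\mathcal L^\perp$ in the coordinates $(x,E^\top y,y^\perp)$. Each entry of the $2\times 2$ matrix $\Gamma$ is $1+O(\varepsilon)$ times the corresponding entry of
$$\begin{pmatrix}2^{\rho_x}&0\\0&2^{\rho_y}\end{pmatrix}\begin{pmatrix}1-\kappa&\kappa\\ \kappa&1-\kappa\end{pmatrix}, \tag{4}$$
and $\|\mathcal L^\perp\|\le2^{\rho_y}(1+O(\varepsilon))$.

*Proof.* Let $z^\circ$ be $z$ with $x$, $y$ and all links other than $c_j$ set to zero. This point is fixed by
$$H=\{(g,g')\in B_4\times B_N:\ g'E=Eg\}.$$
Since $(-I,-I)\in H$, the map $(F_x,F_y)$ vanishes at $z^\circ$. Let $\mathcal L$ be its derivative in $(x,y)$ there. Taylor's theorem gives the expansion, and equivariance shows that $\mathcal L$ commutes with $H$.

The elements $(I,g')\in H$ include a signed transposition of any two rows of $E$ that are supported in the same column. Their common fixed space is therefore $\mathbb R^4\oplus\operatorname{range}E$. Their average is the orthogonal projection onto this space, so $\mathcal L$ preserves the space and its complement.

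The group $B_N$ acts transitively on $\mathcal E$, so every $g\in B_4$ occurs in some $(g,g')\in H$. This pair acts on $(x,E^\top y)$ as $(g,g)$. The four $4\times4$ blocks of $\mathcal L$ thus commute with $B_4$ and are scalars. This proves the stated form.

For $F=P$, equation (2) gives the matrix (4) and $\mathcal L^\perp=2^{\rho_y}(1-\kappa)I$. In general $\mathcal L$ differs from this by $O(\varepsilon)$. This proves the bounds on $\mathcal L^\perp$ and on the diagonal of $\Gamma$.

Now regard the error in an off-diagonal entry as a function of $c_j$. It is even, by the sign symmetry of $c_j$. It vanishes at $c_j=0$, because there $(-I,I)$ fixes $z^\circ$ and so commutes with $\mathcal L$. Its second derivative is $O(\varepsilon)$. The error is therefore $O(\varepsilon c_j^2)=O(\varepsilon\kappa)$, as required. ∎

## B Proof of the robust simulation theorem

### B.1 The controller

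We say that the orbit is *in phase $s$* if $p_s=1$ and $p_{s'}=0$ for all $s'\ne s$. A guard may take a value strictly between 0 and 1. The next lemma shows that this does no harm.

**Lemma B.1.** Suppose that the orbit is in phase $s$ at time $t$.

(a) If all guards leaving $s$ vanish at time $t$, then the orbit is in phase $s$ at time $t+1$.

(b) Suppose that $\gamma_{ss'}=1$ at time $t+1$. Suppose also that all other guards leaving $s$, and all guards leaving $s'$, vanish at times $t,t+1,t+2$. Then only $p_s$ and $p_{s'}$ can be nonzero at these times, and the orbit is in phase $s'$ at time $t+3$.

*Proof.* Consider the argument of $\sigma$ in the first line of (2). If it is 0, the next value of $p$ is 0. If it is at least 1, the next value of $p$ is 1. This proves (a). In case (b) it shows that every $p$ other than $p_s,p_{s'}$ stays 0 through time $t+3$.

At time $t+1$ we have $p_s=1$ and $\gamma_{ss'}=1$, so $p_{s'}=1$ at time $t+2$. The phase graph has no loops and no cycles of length two. Hence at time $t+2$ the argument for $s$ is 0 and the argument for $s'$ is at least 1. ∎

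We apply (b) at the first time $t$ at which a guard leaving $s$ is positive, and we let the next phase begin at $t+3$. All steps of a phase then use its own rates, except possibly the last two. We call those two steps *mixed*.

### B.2 One machine step

The *depth* of a nonzero scalar or vector $u$ is $\operatorname{dp}(u)=\log_2(1/|u|)$. Let $v=(r,1,v_3,v_4)$ with $r>0$, and put $S=\log_2(1/r)$. A state is *ready for $(\omega,v)$* if:

- **(R1)** it is in phase READ$_\omega$;
- **(R2)** $x$ is a positive multiple of $v$, and $5S\le\operatorname{dp}(x)\le7S$;
- **(R3)** $|y-\beta E_0x|\le r^2|y|$ for some $\beta>0$, and $|\operatorname{dp}(y)-\operatorname{dp}(x)|\le S/10$;
- **(R4)** both clocks have depth at most $2S$, and all links have depth in $[19S,2000S]$.

**Lemma B.2.** There are $\varepsilon>0$ and $S_0$ with the following property. Let the state be ready for $(\omega,v)$, where $\omega$ is not halting, $S\ge S_0$ and $\operatorname{dist}(v,Q_\tau)\le\theta/10$. Let the machine respond to $(\omega,\tau)$ with operation $j$ and new state $\omega'$. Then the orbit follows the corresponding path of phases, and within $100S$ steps it is ready for $(\omega',v')$ with $|v'-A_jv|\le r^2$.

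*Proof.* Write $a\approx b$ if $|a-b|=O(\varepsilon S+1)$. Call a positive number *moderate* if its binary logarithm is $\approx0$. We make boundedly many such estimates. We take $\varepsilon$ small and $S_0$ large enough that each discrepancy is below $S/100$. Put $\delta=2^{-18S}$.

Lemma A.1 gives three rules for a clock or link $u$, over at most $100S$ steps.

1. At rate $\rho\ge1$, a variable of depth $D$ first satisfies $u^2>1/3$ after $\approx D/\rho$ steps. From the next step on it satisfies $u^2\ge2/3$, for as long as its rate is at least 1.
2. At rate $-\rho\le-1$, its depth increases by $\approx\rho\ell$ in $\ell$ steps.
3. A mixed step changes its depth by $O(1)$.

For the first rule, note that a step either lowers the depth by $\rho+O(\varepsilon)$ or makes $|u|\ge1-O(\varepsilon)$. The latter occurs whenever $2^\rho|u|\ge1$. By Lemma A.2(a), the rules also hold for a coordinate of $y$ while its depth is at most $9S$ and all links are at most $\delta$.

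**Step 1: READ.** Let $D_x,D_y$ be the initial depths of the registers. The links decrease throughout READ and MEASURE, so Lemma A.2 applies. By (R2) and (R3), the initial direction of $y$ is within $\theta/2$ of $U_\tau$.

While $|y|\le1/4$, Lemma A.2(b) shows that $|y|$ grows geometrically and that each step moves its direction by $O(\varepsilon|y|+\delta/|y|)$. These movements sum to $O(\varepsilon+2^{-10S})<\theta/2$. Hence $\chi_\tau=1$, and the other eight functions $\chi_{\tau'}$ vanish.

Let $t$ be the first time at which $2^{20}|y|^2>1/3$. Then $t\approx D_y$, and the guard on edge $\tau$ equals 1 at time $t+1$. Through time $t+2$ we have $|y|\le2^{-5}$, so the guard leaving MEASURE vanishes. Lemma B.1(b) applies. Since $D_y\ge4.9S$, both clocks end the phase at depth $O(1)$.

**Step 2: MEASURE.** By (R2) and (R3), the smallest coordinate of $y$ initially has absolute value $\Theta(r|y|)$. Its depth is $D_y+S+O(1)\le 9S$. All coordinates of $y$ have rate 1 in both READ and MEASURE, and rate at least 1 in the mixed steps between them.

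By the first rule, the guard $\prod_i\psi(y_i^2)$ first becomes positive after $\approx S$ steps of MEASURE, and it equals 1 one step later. By then $\operatorname{dp}(h_1)\approx S$, so the next guard vanishes and Lemma B.1(b) applies. The clock $h_0$ still has depth $O(1)$.

By Lemma A.2(b), the depth of $x$ is $\approx D_x-D_y/2\in[2.45S,3.55S]$ after READ. After MEASURE it is $\approx D_*$, where
$$D_*=D_x-D_y/2+3S\in[5.45S,\ 6.55S].$$
It stays in $[2.4S,7.1S]$ throughout. The direction of $x$ therefore moves by $O(S2^{-2.4S})$ in total.

**Step 3: Ticks and links.** Each tick begins with its rising clock at depth $\approx S$ and its falling clock at depth $O(1)$. It lasts $\approx S$ steps and ends with the two roles exchanged. So Lemma B.1(b) applies between consecutive ticks. At the end of the last tick we also need the guards leaving READ$_{\omega'}$ to vanish. This follows from the bound on the registers in Step 4, which uses only that the rates in mixed steps are $O(1)$. The total duration is $\approx D_y+85S$, which is less than $100S$.

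No link ever has depth above $4000S$. During ON$(i)$, the link $c_i$ thus reaches $c_i^2\ge2/3$ within $0.6S$ steps, and it ends the phase at depth $O(1)$. During OFF$(i)$ it returns to depth $\approx20S$. Consequently $|c_i|\le\delta$ outside ON$(i)$ and OFF$(i)$. Every link is switched on in one of the 84 ticks, so all links finish with depth in $[19.9S,1700S]$.

**Step 4: Transfers.** Call the register that a transfer does not clear its *source*. Suppose that the source begins the transfer at depth $\approx D_*$.

By Lemma A.2(a), the other register ends CLEAR with norm at most $2^{-9.9S}$. By Lemma A.2(b), the source keeps depth $\approx D_*$, and its direction moves by $O(S2^{-5.4S})$. The cleared register is then at most $2^{-3.3S}$ times as long as the source.

Now consider ON$(i)$ and OFF$(i)$, which together take $\ell\le3S$ steps. Write $\zeta_t=(x_t,y_t)$, with time counted from the start of ON$(i)$. Lemma A.3 gives
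$$\zeta_{t+1}=\mathcal L_t\zeta_t+O(|\zeta_t|^2+\delta).$$
The rates $\rho_x,\rho_y$ vanish except in $O(1)$ mixed steps. Hence every product of consecutive $\mathcal L_t$ has norm at most some moderate $R\ge1$. By induction on $t\le\ell$, we get $|\zeta_t|\le2R|\zeta_0|$ and
$$|\zeta_t-\mathcal L_{t-1}\cdots\mathcal L_0\zeta_0|=O\big(SR(R^2|\zeta_0|^2+\delta)\big)\le2^{-5S}|\zeta_0|. \tag{5}$$

The product of the doubly stochastic factors in (4) has the same form, with a parameter $\kappa_*$ given by $1-2\kappa_*=\prod_t(1-2\kappa_t)$. Every $\kappa_t$ is at most $9/20$, and by Step 3 some $\kappa_t$ is at least $1/30$. Thus $\kappa_*\in[1/30,1/2]$. All the matrices are nonnegative, so the entrywise comparisons of Lemma A.3 can be multiplied. It follows that all four entries of $\Gamma_{\ell-1}\cdots\Gamma_0$ are moderate.

Combining this with (5) and the smallness of the cleared register gives two conclusions. Each holds with an error in direction of at most $2^{-3S}$.

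- After LOAD$(i)$, the register $x$ has its previous direction and $y$ has the direction of $E_ix$. Both have depth $\approx D_*$.
- If $|y|=O(|E_i^\top y|)$ at the start of STORE$(i)$, then afterwards $x$ has the direction of that vector $E_i^\top y$, and its depth is $\approx D_*$.

These conclusions apply to the 28 transfers in turn. The condition for STORE$(j)$ holds by (1), because it follows LOAD$(0)$ and $A_j$ is invertible.

**Step 5: The new state.** The final $x$ has the direction of $A_jv$, up to an error $O(S2^{-2.4S})$. The second coordinate of $A_jv$ is 1. Dividing $x$ by its second coordinate therefore gives $v'$ with $|v'-A_jv|\le2^{-2S}=r^2$. In particular, the first coordinate of $v'$ is positive, and the new parameter is $S'=S+O(1)$.

Condition (R1) holds by Step 3. Conditions (R2) and (R3) hold with $S'$ by Step 4, applied to the final LOAD$(0)$. Condition (R4) holds with $S'$ by Step 3. ∎

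### B.3 The whole computation

*Proof of Theorem 5.1.* For large $n_0$, the state $\mathrm{enc}(w)$ is ready for the initial machine state and the exact vector $v_0$, with $r_0=4^{-(n+n_0)}\le\min(2^{-S_0},1/20)$. We show by induction that Lemma B.2 applies, with the correct top symbols, at every machine step before halting.

Suppose that it has applied at steps $0,\dots,t$. For $k\le t$ we have $|r_{k+1}-r_k/4|\le r_k^2$, and so
$$r_k/5\le r_{k+1}\le r_k/3.$$
Fix one stack. Let $\ell_k\le n+k$ be its height, and let $\Delta_k$ be the absolute error in its code. A push divides the error by 4, and a pop multiplies it by 4. Therefore
$$4^{\ell_{k+1}}\Delta_{k+1}\le4^{\ell_k}\Delta_k+4^{\ell_{k+1}}r_k^2.$$
Since $\Delta_0=0$ and heights are nonnegative,
$$\Delta_{t+1}\le\sum_{k\ge0}4^{n+k+1}\,9^{-k}r_0^2\le8\cdot16^{-n_0}.$$
For large $n_0$ this is at most $\theta/20$. Hence $v_{t+1}$ is within $\theta/10$ of the correct $Q_\tau$, which completes the induction.

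Step $t$ has $S\le2(n+n_0)+3t$, so $T$ machine steps take $O((n+T+1)^2)$ iterations. By Lemma B.1, the control coordinate of a halting state is at most $1/3$ at all times if the machine never enters that state. Once the orbit is in the corresponding phase, the coordinate stays at least $2/3$ forever. The value of $e$ was never used. ∎

## C Proof of the theorem on RBF networks

We may assume that $t_0$ is rational. Put $\varphi_0=\varphi(t_0)$ and $\varphi_1=\varphi'(t_0)$. For a small rational $\eta>0$, we say that a unit *carries* $u$ if its output is $\varphi_0+\eta u$. All limits below are taken as $\eta\to0$, in $C^3$ on compact sets. Such limits are preserved by composition.

**Gates.** Consider a unit whose inputs carry a vector $u$. Give it the center $\varphi_0\mathbf 1-a$, with $a\ne0$, and the parameter $\alpha=t_0/|a|^2$. The argument of $\varphi$ is exactly
$$t_0+\frac{2t_0\eta\,a\cdot u+t_0\eta^2|u|^2}{|a|^2}. \tag{6}$$
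For fixed $a$, the value carried by the unit tends to $2t_0\varphi_1\,a\cdot u/|a|^2$. Every nonzero linear form arises in this way. Shifting the center by $O(\eta)$ adds any desired constant.

Next, let two duplicate units carry the same scalar $u$, and take $a=(\sqrt\eta,-\sqrt\eta)$. Then (6) equals $t_0+t_0\eta u^2$, and the carried value tends to $t_0\varphi_1u^2$.

Affine maps and squares generate all polynomials. After padding with identity gates, every polynomial map is therefore a limit of maps computed by layered RBF networks of one fixed shape.

**An exactly equivariant loop.** Write a state as $(e,\bar z)$, with $\bar z\in\mathbb R^{d-1}$, and write $P=(0,\bar P(\bar z))$. Polynomials are dense in $C^3$. By symmetrization, there is an equivariant polynomial map $\Pi$ within $\varepsilon/2$ of $\bar P$.

The network has an *interface layer*, with one unit for each signed standard basis vector $b$ of $\mathbb R^{d-1}$. We say that this layer *holds* $(e,\bar z)$ if its outputs are exactly
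$$\varphi\big(t_0+\eta(e+b\cdot\bar z)\big).$$
The carried values then tend to $\varphi_1(e+b\cdot\bar z)$, and $\bar z$ is a linear function of these limits. So there is a layered network $\mathcal N$, fed by the interface, whose last layer carries a vector $\Pi_\eta(e,\bar z)$ that tends to $\Pi(\bar z)$.

For each $g\in G$, take a copy of $\mathcal N$ whose input $b$ is wired to the interface unit $g^{-1}b$. Its last layer carries $u_g=\Pi_\eta(e,g\bar z)$. We feed the whole vector $u=(u_g)_{g\in G}$ back to each interface unit $b$, using (6) with $a=2t_0(gb)_{g\in G}$. Since $|a|^2=4t_0^2|G|$, the argument (6) equals $t_0+\eta(e'+b\cdot\bar z')$, where
$$\bar z'=\frac1{|G|}\sum_gg^{-1}u_g,\qquad e'=\frac{\eta}{4t_0|G|}\sum_g|u_g|^2. \tag{7}$$

After one pass around the loop, which takes a constant number $L$ of steps, the interface therefore holds $F(e,\bar z):=(e',\bar z')$. This map is exactly equivariant, whatever $\Pi_\eta$ is. It tends to $(0,\Pi(\bar z))$. Fix $\eta$ so small that $\|F-P\|_{C^3}<\varepsilon$ and $9d\eta/(4t_0)\le\varepsilon$, and that $\varphi$ is strictly monotone on $[t_0-6\eta,t_0+6\eta]$.

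**Rational parameters.** Replace the parameters of $\mathcal N$ by nearby rationals, in the same way in every copy. Replace $\varphi_0$ by a nearby rational $\tilde\varphi_0$, both in the interface centers and in the definition of the values $u_g$. Identity (7) and equivariance remain exact. The map $F$ changes arbitrarily little in $C^3$, so Theorem 5.1 applies to it.

**Input and output.** Write $\mathrm{enc}(w)=(0,\bar z_0)$. Initialize the last layer of copy $g$ to $\tilde\varphi_0\mathbf 1+\eta g\bar z_0$, and all other units to zero. By (7), at time 1 the interface holds $(e_0,\bar z_0)$ with $|e_0|\le\varepsilon$. Each layer depends only on the preceding one, so at time $1+tL$ the interface holds $F^t(e_0,\bar z_0)$.

The coordinate $e$ always has absolute value at most $\varepsilon<1/6$. Hence the interface unit whose $b$ is the basis vector of acc passes the threshold $\varphi(t_0+\eta/2)$ if and only if $M$ accepts, and it does so within the stated time. The same holds for rej. ∎

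## D Proofs of the learning guarantees

We use three standard results.

- If $K$ is a $C^6$ kernel, then $\|f\|_{C^3}\le C_K\|f\|_{\mathcal H}$ for all $f\in\mathcal H$, with a constant $C_K$ (Steinwart and Christmann, 2008, Corollary 4.36).
- The average of $m$ independent centered vectors of norm at most $B$ in a separable Hilbert space has norm at least $t$ with probability at most $2e^{-mt^2/(2B^2)}$ (Pinelis, 1994, Theorem 3.5).
- The span of the functions $\tanh(w\cdot z+b)$ is dense in $C^3(\Omega)$ (Pinkus, 1999, Theorem 4.1).

**Kernels satisfying Assumption 1.** The kernels named in Section 6 are $C^6$ and invariant under orthogonal maps, so only density needs checking.

The space of the Gaussian kernel $e^{-\alpha|z-z'|^2}$ contains $e^{-\alpha|z|^2}$ times every polynomial. A Matérn space is a Sobolev space and contains every smooth function on $\Omega$.

The space of the kernel in Corollary 6.3 contains $\mathbb E[a(w,b)\tanh(w\cdot z+b)]$ for every square-integrable $a$. Concentrating $a$ near a point approximates any single neuron in $C^3$, which gives density. The neural tangent kernel is the sum of this kernel and another positive semidefinite kernel, so its space is at least as large.

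*Proof of Theorem 6.2.* Each map $f\mapsto g^{-1}\circ f\circ g$ is an isometry of $\mathcal H^d$ that preserves the objective (3). The minimizer is unique, so $\hat f$ is exactly equivariant for every sample.

It remains to bound $\hat f-f^*$, for which we follow Smale and Zhou (2007). Write $K_z=K(z,\cdot)$ and define
$$\Sigma_if=\frac1{|G|}\sum_gK_{gZ_i}\,f(gZ_i),\qquad \nu_i=\frac1{|G|}\sum_gK_{gZ_i}\,gY_i.$$
Let $\hat\Sigma$ and $\hat\nu$ be their sample means, and let $\Sigma=\mathbb E\,\Sigma_1$. The operators are positive, and $\hat f=(\hat\Sigma+\lambda)^{-1}\hat\nu$. Since $f^*$ is equivariant, $\mathbb E\,\nu_1=\Sigma f^*$.

The operator $\Sigma$ is injective, because a continuous function that vanishes almost surely at $Z$ vanishes on $\Omega$. By the spectral theorem, $f_\lambda=(\Sigma+\lambda)^{-1}\Sigma f^*$ tends to $f^*$ in $\mathcal H^d$ as $\lambda\to0$. Fix $\lambda$ small enough that $\|f_\lambda-f^*\|_{C^3}\le\varepsilon/8$. We have
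$$\hat f-f_\lambda=(\hat\Sigma+\lambda)^{-1}\,\frac1m\sum_{i=1}^m\big(\nu_i-\Sigma_if_\lambda-\lambda f_\lambda\big).$$
The summands are independent, centered and bounded, and the inverse has norm at most $1/\lambda$. The first two results above give $\|\hat f-f_\lambda\|_{C^3}\le\varepsilon/8$ with probability at least $1-2e^{-cm}$, for some $c>0$. On this event $\|\hat f-P\|_{C^3}\le3\varepsilon/4$, and Theorem 5.1 applies. ∎

*Proof of Corollary 6.3.* Choose $m$ so that $\|\hat f-P\|_{C^3}\le3\varepsilon/4$ with probability at least $1-\delta/3$. The features of the network define the kernel
$$K_W(z,z')=\frac1{W|G|}\sum_{i,g}\tanh\big((gw_i)\cdot z+b_i\big)\tanh\big((gw_i)\cdot z'+b_i\big).$$
This kernel is $G$-invariant and has mean $K$. The network that minimizes the training objective computes the solution $\hat f_W$ of (3) for $K_W$.

Condition on the sample. For each augmented input $z$, the strong law of large numbers in the separable Banach space $C^3(\Omega)$ gives $K_W(z,\cdot)\to K(z,\cdot)$ almost surely. Since $\lambda>0$, the regression coefficients converge as well. Thus $\hat f_W\to\hat f$ in $C^3$ almost surely. Choose $W$ so that their distance is at most $\varepsilon/8$ with probability at least $1-\delta/3$.

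The objective in $V$ is strongly convex and $(2+2\lambda)$-smooth, so gradient descent converges to its minimizer. After a suitable finite number of steps, the network is within $\varepsilon/8$ of $\hat f_W$ in $C^3$ with probability at least $1-\delta/3$.

Finally, a gradient step changes the network function by a multiple of $(\hat\Sigma+\lambda)f-\hat\nu$, where $\hat\Sigma$ and $\hat\nu$ are formed with $K_W$. This update preserves equivariance, and the initial function is zero. With probability at least $1-\delta$, the trained network is therefore equivariant and within $\varepsilon$ of $P$. Theorem 5.1 completes the proof. ∎
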